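# The Sharp Worst-Case Error Floor of Block-Sampled Stochastic Levenberg-Marquardt on Linear Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Stochastic Levenberg-Marquardt (SLM) method builds its gradient and its Gauss-Newton matrix from the same random residuals, which are read in whole blocks on GPUs. On a linear least squares problem, the mean iterate then converges to a point whose loss generally exceeds the optimum. We determine how small this relative excess, the *error floor*, can be made with $d$ unknowns and $m$ blocks per iteration. The blocks, one weight per block, and the damping are drawn afresh at each iteration from any law that depends on the Jacobian but not on the data. For single rows, volume sampling is known to remove the floor. For blocks of unrestricted size, we prove that the minimax floor tends to
$$\frac{1}{4\rho(\rho-1)}\qquad\text{as } d\to\infty,\quad m/d\to\rho>1,$$
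among schemes whose convergence rate beats that of gradient descent by a factor tending to infinity with the condition number. An explicit undamped sampler attains this limit. For undamped schemes and all $2d\le m<D=d(d+1)/2$, the minimax floor has order $d^2(1/m-1/D)^2$, already with two rows per block.

**Keywords:** Stochastic Levenberg-Marquardt · Block Sampling · Least Squares · Minimax Bias · Volume Sampling

## 1 Introduction

**Sampling by Blocks.** Hong et al. [1] use SLM to identify atmospheric turbulence parameters in near real time. To obtain coalesced memory access, they sample blocks of 1024 consecutive residuals. Their convergence theorem takes a damping that grows with the number of iterations, whereas their experiments use the constant $10^{-6}$. With constant damping, an unbiased gradient does not give an unbiased step, because the inverted matrix depends on the same sample. Averaging the iterates cannot remove the resulting error.

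**The Price of Blocks.** When single rows are sampled, a better sampling law removes this error entirely [2]. It is therefore natural to ask what the block structure costs. *If the blocks, their weights and the damping are chosen optimally, how close to the least squares solution can the mean SLM iterate get?*

We answer this question in the worst case over linear problems, for sampling laws that do not see the data. We construct a sampler whose floor is at most $d^2/(4(m-2)(m-d-2))$ for every problem and every $m\ge d+3$ (Theorem 1). We show that this is asymptotically optimal, constant included, when $m/d\to\rho>1$ and the block size is unrestricted (Theorem 2). Damping does not lower this limit for schemes that converge asymptotically faster than gradient descent. Finally, we find the order of the undamped floor for every $m\ge2d$ (Theorem 3).

Section 2 introduces the problem and earlier results, and Section 3 defines the sampling model. Section 4 analyzes our sampler. Sections 5 and 6 prove the lower bounds, and Section 7 concludes.

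## 2 Problem Statement and Related Work

We consider
$$\min_{x\in\mathbb R^d} f(x):=\tfrac12\|Jx-y\|^2=\tfrac12\sum_{i=1}^n\|J_ix-y_i\|^2,$$
where $J$ has full column rank and $J_1,\dots,J_n$ are its blocks of rows. Let $x^*$ be the minimizer, $f^*=f(x^*)$ and $r=y-Jx^*$. For $w\in\mathbb R^n_+$, let $W$ be the diagonal matrix equal to $w_i$ on block $i$, and put $H(w)=J^\top WJ$. We write $H=J^\top J$ and denote its condition number by $\kappa$. An SLM iteration is
$$x^{k+1}=x^k+GJ^\top W(y-Jx^k),\qquad G=(H(w)+\mu I)^{-1}.\tag{1}$$
For a nonlinear residual $F$, our undamped results apply to one Gauss-Newton step, with $y=-F(x)$.

Chung et al. [3] show that the mean of such iterations converges to a point that can differ from $x^*$. Goldshlager, Hu and Lin [4] identify it as a weighted least squares solution and bound its error under uniform sampling. They also obtain the exact solution with a determinantal law, which is free to combine arbitrary rows.

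For single rows, volume sampling is exactly unbiased for every $m\ge d$ [2,5], and tail-averaged Kaczmarz converges to $x^*$ [6]. The closest quantitative results are those of Niu et al. [7], who study independent row sampling conditionally on a high-probability event. They exhibit a sampling law with floor $\Omega(d^2/m^2)$, and reduce the floor to $\tilde O(d^3/m^3)$ by reweighting approximate leverage score samples of size $m\gtrsim d\log d$. Our results show that no such improvement exists for blocks, under any sampling law. We know of no earlier lower bound on the floor that covers all laws.

We borrow several ideas. Deleting rows one at a time according to their leverage is reverse iterative volume sampling [2]. Our initialization is a form of balanced sampling [8]. The instance in Section 5 exploits the loss of information to nuisance parameters, as in the Neyman-Scott example [9].

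## 3 Model and Challenges in Block Sampling

**Definition 1.** An *$m$-block scheme* for $J$ is a probability law for $(w,\mu)\in\mathbb R_+^n\times\mathbb R_+$ such that $w$ has at most $m$ nonzero entries, $H(w)+\mu I$ is invertible, and $GJ^\top W$ is integrable. It may depend on $J$ but not on $y$. It is *undamped* if $\mu=0$ almost surely.

Each iteration (1) uses an independent draw. The matrix
$$M=\mathbb E[GH(w)]=I-\mathbb E[\mu G]$$
is symmetric, with $0\preceq M\preceq I$. The scheme has *rate* $\gamma>0$ if $M\succeq\gamma I$. In that case $\|\mathbb Ex^k-\bar x\|\le(1-\gamma)^k\|x^0-\bar x\|$, where $\bar x$ is the unique solution of
$$\mathbb E[GJ^\top W(y-J\bar x)]=0.\tag{2}$$
Undamped schemes have rate 1, and gradient descent has a rate of order $1/\kappa$. The *floor* of a scheme is
$$\mathcal E=\sup_{y:\,f^*>0}\frac{f(\bar x)-f^*}{f^*}=\sup_{y:\,r\neq0}\frac{\|J(\bar x-x^*)\|^2}{\|r\|^2}.$$
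For a function $\gamma:[1,\infty)\to(0,1]$, the minimax floor is
$$\mathcal E_\gamma(d,m)=\sup_J\ \inf\{\mathcal E:\ m\text{-block schemes for }J\text{ with rate }\gamma(\kappa)\}.$$
The supremum runs over all numbers and sizes of blocks.

To see why blocks are harder than rows, we reweight a single block. In the rest of this section and in Section 4, $\mu=0$ and $H(w)\succ0$. We discard blocks with $J_i=0$, which affect neither $x^*$ nor the iteration. Put $x(w)=GJ^\top Wy$, and for $w_i>0$ put
$$Z_i=\sqrt{w_i}J_i,\qquad P_i=Z_iGZ_i^\top,\qquad \ell_i=\|P_i\|\in(0,1].$$
Then $\sum_i\ell_i\le\sum_i\operatorname{tr}P_i=d$. Fix $y$ and a test vector $u\in\mathbb R^d$, and define four functions of $w$:
$$a=u^\top Gu,\quad b=u^\top(x(w)-x^*),\quad c=\|W^{1/2}(y-Jx(w))\|^2,\quad \bar c=r^\top Wr.$$
We have $c\le\bar c$. Since $b=u^\top GJ^\top Wr$, we also have $|b|\le\sqrt{a\bar c}$. The vectors $p,e$ with blocks $p_i=Z_iGu$ and $e_i=\sqrt{w_i}(y_i-J_ix(w))$ satisfy $\|p\|^2=a$, $\|e\|^2=c$ and $p^\top e=0$.

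**Lemma 1.** Let $h\ge-1$ with $I+hP_i$ invertible, and let $K=h(I+hP_i)^{-1}$. Multiplying $w_i$ by $1+h$ changes $a$, $b$ and $c$ by $-p_i^\top Kp_i$, $\ p_i^\top Ke_i$ and $e_i^\top Ke_i$, respectively.

*Proof.* By the Woodbury identity, $G$ becomes $G-GZ_i^\top KZ_iG$. The new weighted sum of squares at $x(w)+\delta$ is $c+\delta^\top H(w)\delta+h\|e_i-Z_i\delta\|^2$. It is minimized at $\delta=GZ_i^\top Ke_i$, with value $c+e_i^\top Ke_i$. ∎

Deleting a block thus introduces the factor $(I-P_i)^{-1}$. For a single row this is a scalar, and the deletion probability can cancel it. For a block it is a matrix, so our sampler centers its spectrum instead.

## 4 Analysis of the Grow-and-Delete Sampler

Let $D=d(d+1)/2$. The polytope $\{w\ge0:H(w)=H\}$ is compact and contains the all-ones vector $\mathbf 1$. It is defined by $D$ linear equations, so each vertex has at most $D$ nonzero entries.

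---
**Algorithm 1** Grow-and-delete sampler.

*Initialization:* Draw a vertex $w^0$ of this polytope from a law with $\mathbb Ew^0=\mathbf 1$. Set $w=w^0$.

1. While $w$ has more than $m$ nonzero entries, run the following in continuous time, with $\lambda_i=1/\ell_i(w)-1$ on the support of $w$:
   - grow each nonzero weight according to $\dot w_i=(\lambda_i+\frac12)w_i$;
   - set $w_i$ to zero with hazard rate $\lambda_i$.
2. Return the final vector $\hat w$, with $\mu=0$.
---

The vector field is locally Lipschitz and satisfies $w_i/2\le\dot w_i\le\|H(w)\|/\|J_i\|^2$. Hence the flow $w(t)$ without deletions exists for all $t\ge0$. A block is deleted only if $\ell_i<1$, so $H(w)$ stays positive definite.

Assume $m\ge d+3$. In this section, $k$ is the support size of $w$, and $w^{-i}$ is $w$ with block $i$ deleted. Let $\Lambda=\sum_i\lambda_i$. For $k>m$, the generator of the process is
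$$\mathcal L\Psi(w)=\frac{d}{dt}\Psi(w(t))\Big|_{t=0}+\sum_i\lambda_i\big(\Psi(w^{-i})-\Psi(w)\big),$$
where terms with $\lambda_i=0$ are omitted.

**Lemma 2.** We have $\mathcal La\le a/2$ and $\mathcal L\bar c=\bar c/2$. For every $\alpha\ge0$,
$$\alpha\mathcal L(a+c)+2\mathcal Lb\le\tfrac12\sqrt{1+\alpha^2}\,(a+c).$$

*Proof.* The identity for $\bar c$ follows from its linearity in $w$. Lemma 1, with $h\to0$ and with $h=-1$, gives
$$\mathcal La=-p^\top\Omega p,\qquad\mathcal Lb=p^\top\Omega e,\qquad\mathcal Lc=e^\top\Omega e.$$
Here $\Omega$ is block diagonal, with $\Omega_i=(\lambda_i+\frac12)I-\lambda_i(I-P_i)^{-1}$ if $\ell_i<1$ and $\Omega_i=I/2$ otherwise. Since $\lambda_i/(1-\ell_i)=\lambda_i+1$, the spectrum of $\lambda_i(I-P_i)^{-1}$ lies in $[\lambda_i,\lambda_i+1]$. Thus $\|\Omega\|\le\frac12$, and $\mathcal La\le a/2$.

The left side of the last claim is $\operatorname{tr}(\Omega Q)$, with $Q=\alpha(ee^\top-pp^\top)+pe^\top+ep^\top$. In orthonormal coordinates along $p$ and $e$,
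$$Q=\begin{pmatrix}-\alpha a&\sqrt{ac}\\ \sqrt{ac}&\alpha c\end{pmatrix}.$$
Its determinant is nonpositive, so its nuclear norm is $\sqrt{\alpha^2(a+c)^2+4ac}\le\sqrt{1+\alpha^2}\,(a+c)$. ∎

**Lemma 3.** Let $k>m$ and $q_k=(k-1)^2/d-k>0$. Then $\Lambda\ge q_k$, and
$$\sum_i\lambda_i\psi(w^{-i})\ge q_k\,\psi(w)\qquad\text{for }\psi\in\{a,c,\bar c\}.$$

*Proof.* Let $j$ minimize $\ell_j$. The arithmetic-harmonic mean inequality gives $\Lambda-1/\ell_j=\sum_{i\ne j}1/\ell_i-k\ge q_k$. Deletions increase $a$, which settles that case. By Lemma 1,
$$\sum_i\lambda_i\big(c(w)-c(w^{-i})\big)\le\sum_i\|e_i\|^2/\ell_i\le c/\ell_j.$$
Likewise, $\sum_i\lambda_i(\bar c(w)-\bar c(w^{-i}))=\sum_i\lambda_iw_i\|r_i\|^2\le\bar c/\ell_j$. ∎

Let $\sigma(T)=\exp(-\int_0^T\Lambda(w(t))\,dt)$ be the probability of no deletion before time $T$. It tends to zero by Lemma 3.

**Lemma 4.** Let $\Psi$ be continuously differentiable for each fixed support, with $\mathcal L\Psi\le0$ when $k>m$. Suppose that either

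- (i) $\Psi\ge0$, or
- (ii) from every starting point, $\Psi(\hat w)$ is integrable and, if $k>m$, $\liminf_{T\to\infty}\sigma(T)\Psi(w(T))\ge0$.

Then the process started at $w$ satisfies $\mathbb E\Psi(\hat w)\le\Psi(w)$.

*Proof.* We use induction on $k$, the case $k\le m$ being trivial. Along the flow, $(\sigma\Psi)'+\sigma\sum_i\lambda_i\Psi(w^{-i})=\sigma\mathcal L\Psi\le0$. Conditioning on the first deletion gives
$$\mathbb E[\Psi(\hat w);\text{ a deletion occurs before }T]\le\int_0^T\sigma\sum_i\lambda_i\Psi(w^{-i})\,dt\le\Psi(w)-\sigma(T)\Psi(w(T)).$$
Let $T\to\infty$, using monotone or dominated convergence. ∎

**Theorem 1.** For every $J$, Algorithm 1 has floor zero if $m\ge D$. If $d+3\le m<D$, it is an undamped $m$-block scheme with
$$\mathcal E\le\frac{d^2}{4(m-2)(m-d-2)}\cdot\frac{(D-m)^2}{(D-2)(D-d-2)},\tag{3}$$
and the second factor is at most 1.

*Proof.* The initialization gives $\mathbb Ex(w^0)=x^*$, which settles $m\ge D$. Otherwise let $\chi_k=(k-2)/(k-d-2)$. Put $s_k=\frac12\log(\chi_m/\chi_k)$ for $k\ge m$, and $s_k=0$ for $k<m$. Since $dq_k=k(k-d-2)+1$, for $k>m$ we have
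$$e^{-2(s_k-s_{k-1})}=1-\frac{d}{(k-3)(k-d-2)}\le1-\frac1{q_k}.$$
Hence $1-e^{-(s_k-s_{k-1})}\ge1/(2q_k)$. Using also $\cosh(s-t)\ge e^{-t}\cosh s$ for $t\ge0$, we get
$$q_k(e^{s_k}-e^{s_{k-1}})\ge\tfrac12e^{s_k},\qquad q_k(\sinh s_k-\sinh s_{k-1})\ge\tfrac12\cosh s_k.\tag{4}$$
For any sequence $C_k$ and any function $\psi$,
$$\mathcal L(C_k\psi)=C_k\mathcal L\psi-(C_k-C_{k-1})\sum_i\lambda_i\psi(w^{-i}).$$
Together with Lemmas 2 and 3 and (4), this shows that
$$\Psi=e^{s_k}(a+\bar c)\qquad\text{and}\qquad\Phi=(a+c)\sinh s_k+2b$$
satisfy $\mathcal L\Psi\le0$ and $\mathcal L\Phi\le0$.

Lemma 4(i) applied to $\Psi$, with $|b|\le(a+\bar c)/2$, shows that $b(\hat w)$ is integrable for all $u$ and $y$. So the algorithm defines a scheme, and $\Phi(\hat w)=2b(\hat w)$ is integrable. Along the flow, $\dot a\le-a/2$ and $\dot{\bar c}\le(\Lambda+\frac12)\bar c$. Therefore $|b(w(T))|=O(\sigma(T)^{-1/2})$, and Lemma 4(ii) applies to $\Phi$.

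Let $\alpha=\sinh s_D>0$. At initialization we have $k\le D$, $a=u^\top H^{-1}u$, $\mathbb Eb=0$ and $\mathbb Ec\le\mathbb E\bar c\le\|r\|^2$. Thus
$$2u^\top(\bar x-x^*)\le\alpha\big(u^\top H^{-1}u+\|r\|^2\big).$$
Taking $u=H(\bar x-x^*)/\alpha$ yields $\|J(\bar x-x^*)\|^2\le\alpha^2\|r\|^2$. Finally, $\alpha^2=(\chi_m-\chi_D)^2/(4\chi_m\chi_D)$, which is the right side of (3). ∎

*Remark 1.* The mean of an integrable random matrix lies in the convex hull of its values. So a finitely supported law achieves the same floor, with finite variance. By continuity, a small enough constant damping changes the floor and the rate of that law arbitrarily little.

## 5 A Matching Lower Bound with Arbitrary Damping

We need columns $A$ that explain almost nothing of other columns $C$ on the full data, but explain a fixed fraction of every row of $C$ on any $m$ rows. Auxiliary letters are local to this section.

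We use three standard facts, valid for $t\ge0$.

- A 1-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/2}$ [10].
- For Haar measure on $SO(m)$, $m\ge3$, with the Frobenius metric, the corresponding bound is $e^{-c_0mt^2}$ for an absolute $c_0>0$ [11].
- For $p\ge q$, the singular values of a standard Gaussian $p\times q$ matrix lie within $\sqrt q+t$ of $\sqrt p$, except with probability $2e^{-t^2/2}$ [10].

**Lemma 5.** Let $m/d\to\rho>1$, $\ 1-1/\rho<\theta<1$ and $0<\varepsilon<1$. Put $d_2=\lceil d^{0.9}\rceil$, $d_1=d-d_2$ and $n=\lceil d\log d\rceil$. For large $d$ there are $A\in\mathbb R^{n\times d_1}$ and $C\in\mathbb R^{n\times d_2}$, with rows $A_i$ and $C_i$, such that $[A\ C]$ has full column rank and:

- (i) the spectrum of $S_0=C^\top(I-AA^+)C$ lies in $[(1-\varepsilon)n,(1+\varepsilon)n]$;
- (ii) for every set $\mathcal I$ of $m$ indices there is a matrix $X_{\mathcal I}$ with $\|C_i-A_iX_{\mathcal I}\|^2\le\theta d_2$ for all $i\in\mathcal I$.

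*Proof.* Take independent standard Gaussian entries. The rank condition holds almost surely. The matrix $S_0$ is distributed as the Gram matrix of a Gaussian $(n-d_1)\times d_2$ matrix, so (i) holds with probability tending to one. Given $A_j$, the ratio $A_iA_j^\top/\|A_j\|^2$ is centered normal with variance $\|A_j\|^{-2}$. With probability tending to one, all $\|A_j\|^2\ge d/2$ and
$$|A_iA_j^\top|/\|A_j\|^2\le d^{-0.4}\qquad\text{for all }i\ne j.\tag{5}$$

Fix $\eta>0$, a set $\mathcal I$, and a subset $T\subset\mathcal I$ of size $s=\lceil d^{0.2}\rceil$. Subscripts select rows. The projection $Q=I-A_{\mathcal I}A_{\mathcal I}^+$ is distributed as $O\Pi O^\top$, where $O$ is Haar on $SO(m)$ and $\Pi$ is a fixed projection of rank $m-d_1$.

The function $\|Q_T\|_F=\|O_T\Pi\|_F$ is 1-Lipschitz in $O$, with mean square $s(1-d_1/m)$. Given $Q$, the function $\|Q_TC_{\mathcal I}\|_F$ is 1-Lipschitz in $C_{\mathcal I}$, with mean square $d_2\|Q_T\|_F^2$. Hence
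$$\|Q_TC_{\mathcal I}\|_F\le\omega\sqrt{sd_2},\qquad\omega=\sqrt{1-d_1/m}+2\eta,\tag{6}$$
except with probability $e^{-c_0\eta^2ms}+e^{-\eta^2sd_2/2}=e^{-\Omega(d^{1.1})}$. There are $e^{O(d\log d)}$ pairs $(\mathcal I,T)$, so we may assume that (6) holds for all of them.

Given $\mathcal I$, let $E=QC_{\mathcal I}$, and let $T$ index its $s$ longest rows. By (6), $\|E_i\|\le\omega\sqrt{d_2}$ for $i\notin T$, and $\sum_{j\in T}\|E_j\|\le s\omega\sqrt{d_2}$. Set
$$X_{\mathcal I}=A_{\mathcal I}^+C_{\mathcal I}+\sum_{j\in T}A_j^\top E_j/\|A_j\|^2.$$
The residual of row $i$ is $E_i-\sum_{j\in T}(A_iA_j^\top/\|A_j\|^2)E_j$. If $i\in T$, the term $j=i$ cancels $E_i$. By (5), every residual has norm at most $\omega\sqrt{d_2}\,(1+sd^{-0.4})$. This is at most $\sqrt{\theta d_2}$ for small $\eta$ and large $d$. ∎

**Lemma 6.** Let $0<\theta,\varepsilon<1$, and let $A$ and $C$ satisfy the conclusions of Lemma 5. If $\kappa\gamma(\kappa)\to\infty$ as $\kappa\to\infty$, then
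$$1+\mathcal E_\gamma(d,m)\ge\frac{1-\varepsilon}{1+\varepsilon}\cdot\frac{(1+\theta)^2}{4\theta}.$$

*Proof.* Write $x=(u,v)\in\mathbb R^{d_1}\times\mathbb R^{d_2}$. For $L\ge1$ and a unit vector $\xi\in\mathbb R^{d_2}$, define
$$J_ix-y_i=\begin{pmatrix}LA_iu+C_iv\\ \sqrt\theta\,(v-\xi)\end{pmatrix}.$$
The Jacobian $J^{(L)}$ does not depend on $\xi$. We let $L\to\infty$ with $A$ and $C$ fixed. The largest eigenvalue of $H$ has order $L^2$, and the smallest stays between two positive constants. So $\gamma_L=\gamma(\kappa)$ satisfies $\gamma_LL^2\to\infty$. Fix any scheme for $J^{(L)}$ with rate $\gamma_L$. All $o(1)$ terms below are uniform over such schemes.

*Step 1: eliminating $u$.* In this proof $W=\operatorname{diag}(w)\in\mathbb R^{n\times n}$. Put $t=\sum_iw_i$, $\nu=\mu/L^2$, $B=(A^\top WA+\nu I)^{-1}$ and
$$S=C^\top WC-C^\top WABA^\top WC\succeq0,\qquad R=\nu C^\top WAB,\qquad\Gamma=(S+(\theta t+\mu)I)^{-1}.$$
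By the Schur complement formula, $\Gamma$ is the $vv$ block of $G$. The matrices $U=\mathbb E[\Gamma S]$ and $V=\mathbb E[\theta t\,\Gamma]$ are symmetric and positive semidefinite. Their sum $N=I-\mathbb E[\mu\Gamma]$ is the $vv$ block of $M$, so $N\succeq\gamma_LI$.

Write $\bar x=(\bar u,\bar v)$ and $z=L\bar u$. The step (1) from $\bar x$ minimizes the weighted sum of squares plus $\mu\|x-\bar x\|^2$. After minimizing over $u$, the new $v$ minimizes
$$v^\top Sv+2v^\top Rz+\theta t\|v-\xi\|^2+\mu\|v-\bar v\|^2.$$
It therefore equals $\Gamma(\theta t\xi+\mu\bar v-Rz)$. By (2) its mean is $\bar v$, which gives
$$N\bar v=V\xi-\mathbb E[\Gamma R]z.\tag{7}$$

*Step 2: choosing $\xi$.* Let $\Xi=\max_{\mathcal I}\|X_{\mathcal I}\|_F^2$. Property (ii), for a set containing the support of $w$, gives
$$\operatorname{tr}S=\min_X\Big(\sum_iw_i\|C_i-A_iX\|^2+\nu\|X\|_F^2\Big)\le\theta td_2+\nu\Xi.$$
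The matrix $\Gamma$ is a decreasing function of $S$, and $\mu\Gamma\preceq I$. By Chebyshev's sum inequality,
$$\operatorname{tr}(\Gamma S)\le\operatorname{tr}\Gamma\,\operatorname{tr}S/d_2\le\operatorname{tr}(\theta t\,\Gamma)+\Xi/L^2.$$
Taking expectations and using $\operatorname{tr}N\ge\gamma_L$, we get $\operatorname{tr}U\le(\frac12+o(1))\operatorname{tr}N$.

Let $\zeta$ be the smallest eigenvalue of $N^{-1}U$, and choose $\xi$ to be a corresponding unit eigenvector. Since $U\succeq\zeta N$, we have $\zeta\le\frac12+o(1)$. Also $V\xi=(1-\zeta)N\xi$. With $g=N^{-1}\xi$, equation (7) becomes
$$\xi^\top\bar v=1-\zeta-g^\top\mathbb E[\Gamma R]z.\tag{8}$$

*Step 3: the coupling term.* The singular values of $W^{1/2}A$ show that $\|\nu W^{1/2}AB\|\le\sqrt\nu/2$. Hence $\|R\|\le\|C\|\sqrt{t\mu}/(2L)$. Using $\mu\Gamma\preceq I$, Jensen's inequality and $g^\top Vg\le g^\top Ng\le1/\gamma_L$, we obtain
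$$|g^\top\mathbb E[\Gamma R]z|\le\frac{\|C\|\|z\|}{2L}\,\mathbb E\sqrt{t\,g^\top\Gamma g}\le\frac{\|C\|\|z\|}{2L\sqrt{\theta\gamma_L}}=o(1)\|z\|.$$

*Step 4: the loss.* We have $2f(\bar x)=\|J^{(1)}(z,\bar v)-y\|^2$, where $J^{(1)}$ has full column rank, and $0<2f^*\le\|y\|^2=\theta n$. So the claimed ratio is exceeded whenever $\|z\|$ is larger than a constant independent of $L$ and of the scheme. Otherwise, (8) gives $\tau:=\xi^\top\bar v\ge\frac12-o(1)$.

For each $v$, $\min_u2f(u,v)=v^\top S_0v+\theta n\|v-\xi\|^2$. By property (i),
$$2f^*\le(1+\varepsilon)\frac{n\theta}{1+\theta},\qquad 2f(\bar x)\ge(1-\varepsilon)\,n\big(\tau^2+\theta(1-\tau)^2\big).$$
The last bracket increases for $\tau\ge\theta/(1+\theta)$, and $\theta/(1+\theta)<\frac12$. It is therefore at least $(1+\theta)/4-o(1)$. Divide the two bounds and let $L\to\infty$. ∎

**Theorem 2.** Let $d\to\infty$ and $m/d\to\rho\in(1,\infty)$. For each $d$, let $\gamma:[1,\infty)\to(0,1]$ be any function with $\kappa\gamma(\kappa)\to\infty$ as $\kappa\to\infty$. Then
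$$\mathcal E_\gamma(d,m)\longrightarrow\frac1{4\rho(\rho-1)}.$$
Blocks of $\lceil d^{0.9}\rceil+1$ rows suffice for the lower bound.

*Proof.* Theorem 1 gives the upper bound, since undamped schemes have rate 1. Lemmas 5 and 6, with $\varepsilon\downarrow0$, give $\liminf\mathcal E_\gamma(d,m)\ge(1-\theta)^2/(4\theta)$. Now let $\theta\downarrow1-1/\rho$. ∎

**Corollary 1.** If $m<d$ and $\kappa\gamma(\kappa)\to\infty$, then $\mathcal E_\gamma(d,m)=\infty$.

*Proof.* Lemma 6 does not use the values of $n$, $d_1$ and $d_2$. Take $n=d$ and $C=\mathbf 1$, and let the columns of $A$ be a basis of $\mathbf 1^\perp$. Then $S_0=n$. Any $d-1$ rows of $A$ are independent, so (ii) holds for every $\theta>0$. Let $\theta\downarrow0$. ∎

*Remark 2.* The condition on $\gamma$ cannot be dropped, as an argument in the spirit of [4] shows. Draw one block with probability $\|J_i\|_F^2/\|J\|_F^2$, give it weight $\|J_i\|_F^{-2}$, and fix $\mu>0$. Then $\mathbb E[GJ^\top W]=J^\top\Omega/\|J\|_F^2$ with $(1+\mu)^{-1}I\preceq\Omega\preceq\mu^{-1}I$. The point $\bar x$ minimizes the $\Omega$-weighted loss, so the floor is at most $1/\mu$. This scheme has rate $1/((1+\mu)d\kappa)$.

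## 6 Larger Sample Sizes and Blocks of Two Rows

We now show that (3) has the right order for undamped schemes whenever $m\ge2d$. Auxiliary letters are again local.

For $k\ge2$, take the $k$-dimensional parameter space $\mathcal X=\{x\in\mathbb R^{k+1}:\sum_ix_i=0\}$. Each edge $\{i,j\}$ of the complete graph on $k+1$ vertices carries the block
$$J_{ij}x=\big(\tfrac12(x_i+x_j),\ \tfrac{\sqrt3}2(x_i-x_j)\big)^\top.$$
Let $Y=\Theta J$, where $\Theta$ acts on each block as $\operatorname{diag}\big(2(1+\frac1k),-\frac23(1-\frac1k)\big)$, so that $\|\Theta\|\le3$. Let $A$ and $\Delta$ be the adjacency and degree matrices of the edge weights $w$. As quadratic forms on $\mathcal X$,
$$H(w)=\Delta-A/2,\qquad J^\top WY=A+\Delta/k.$$
At $w=\mathbf 1$ the second form is $\mathbf 1\mathbf 1^\top$, which vanishes on $\mathcal X$. Hence $J^\top Y=0$.

**Lemma 7.** If $H(w)\succ0$ on $\mathcal X$ and $s$ edges have weight zero, then
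$$\varphi:=\operatorname{tr}\big(H(w)^{-1}J^\top WY\big)\ge\frac{s}{50k^2}.$$

*Proof.* Let $\beta_1,\dots,\beta_k\in[-1,1]$ be the eigenvalues of $A$ relative to $\Delta$ on $\mathcal X$. Put $\delta_l=\beta_l+1/k$, $\eta=\sum_l\delta_l$ and $\omega=1+1/(2k)\le5/4$. Then
$$\varphi=\sum_l\frac{\delta_l}{1-\beta_l/2}=\frac\eta\omega+\sum_l\frac{\delta_l^2}{2\omega(1-\beta_l/2)}.$$
Whenever $\eta\ge0$, it follows that
$$5\varphi\ge4\eta+\sum_l\delta_l^2.\tag{9}$$

At most one vertex is isolated, since $H(w)\succ0$. If one is, the other coordinates parametrize $\mathcal X$ freely. The $\beta_l$ are then the eigenvalues of a normalized adjacency matrix, so they sum to zero. Thus $\eta=1$ and $\varphi\ge4/5$, which suffices.

Otherwise let $N=\Delta^{-1/2}A\Delta^{-1/2}$, and let $v$ be the unit vector along $\Delta^{-1/2}\mathbf 1$. The $\beta_l$ are the eigenvalues of the compression of $N$ to $v^\perp$. Since $\operatorname{tr}N=0$ and $\|N\|\le1$, we get $\eta=1-v^\top Nv\ge0$. Define
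$$R=N+I/k-(1+1/k)vv^\top.$$
Splitting $R$ along $v$ and $v^\perp$, and using (9),
$$\|R\|_F^2=\sum_l\delta_l^2+\eta^2+2\big(\|Nv\|^2-(1-\eta)^2\big)\le\sum_l\delta_l^2+4\eta\le5\varphi.$$

Let $p_i=(k+1)v_i^2$, and let $h$ be the number of vertices with $p_i<1/4$. A zero-weight edge avoiding these vertices has $R_{ij}^2=R_{ji}^2=p_ip_j/k^2\ge1/(16k^2)$. There are thus at most $8k^2\|R\|_F^2$ such edges.

At most $hk$ edges remain. Let $u$ be the unit vector along $\Delta^{1/2}\mathbf 1$. Then $Nu=u$ and $(u^\top v)^2=(k+1)/\sum_ip_i^{-1}$. Since $\sum_ip_i=k+1$,
$$\sum_ip_i^{-1}-(k+1)=\sum_i(1-p_i)^2/p_i\ge9h/4.$$
As $h\le k+1$, this gives $1-(u^\top v)^2\ge h/(2(k+1))$. Therefore
$$\|R\|_F^2\ge\|Ru\|^2=(1+1/k)^2\big(1-(u^\top v)^2\big)\ge h/(2k).$$
So $hk\le2k^2\|R\|_F^2$, and altogether $s\le10k^2\|R\|_F^2\le50k^2\varphi$. ∎

**Theorem 3.** Let $2d\le m<D$. Every $J$ has an undamped $m$-block scheme with $\mathcal E\le8d^2(1/m-1/D)^2$. Conversely, there is a $J$ with two rows per block for which every undamped $m$-block scheme has
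$$\mathcal E\ge5400^{-2}\,d^2(1/m-1/D)^2.$$

*Proof.* The range of $m$ forces $d\ge4$. So $(m-2)(m-d-2)\ge3m^2/16$, and the same holds with $D$ in place of $m$. The upper bound follows from (3).

For the lower bound, take a direct sum of $T$ copies of the graph instance, with $Tk\le d$. Give each leftover coordinate its own block, consisting of a coordinate row and a zero row, and set $\Theta=0$ there.

Let $Z=\mathbb E[H(w)^{-1}J^\top WY]$. The data $y=Y\xi$ have $x^*=0$ and $\bar x=Z\xi$, so $\|JZ\xi\|\le3\sqrt{\mathcal E}\,\|J\xi\|$ for every $\xi$. Thus $Z$ has spectral radius at most $3\sqrt{\mathcal E}$, and its rank is at most $Tk$. Summing Lemma 7 over the copies gives
$$3Tk\sqrt{\mathcal E}\ge\operatorname{tr}Z\ge\frac{Tk(k+1)/2-m}{50k^2}.$$

If $m\ge d^2/8$, take $k=d$ and $T=1$. Since $mD\ge d^4/16$,
$$\sqrt{\mathcal E}\ge\frac{D-m}{150d^3}\ge\frac d{2400}\Big(\frac1m-\frac1D\Big).$$
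Otherwise take $k=\lceil8m/d\rceil\le d$ and $T=\lfloor d/k\rfloor\ge d/(2k)$. Then $Tk(k+1)/2\ge2m$, so $Tk(k+1)/2-m\ge Tk^2/4$. Hence $\sqrt{\mathcal E}\ge1/(600k)\ge d/(5400m)$. ∎

## 7 Conclusion

On linear problems, sampling whole blocks has a worst-case cost that sampling single rows does not have. With $m\sim\rho d$ blocks and $\rho>1$, the best achievable floor tends to $1/(4\rho(\rho-1))$ among schemes that converge asymptotically faster than gradient descent.

The configuration of [1] has $d=30$, and its preferred data fraction $10^{-3}$ corresponds to about 187 blocks. For any full-rank linearization, Theorem 1 provides a sampling law with floor below $0.31\%$ at that budget, and with floor zero at 465 blocks. These figures concern our sampler, not the uniform one used in [1].

Algorithm 1 uses the whole Jacobian, and we have bounded neither its running time nor its variance. The lower bounds concern iteration (1) with one weight per block. They do not cover methods with memory, separate samples for the gradient and the matrix, or different weights within a block. It remains open whether the optimal floor is compatible with variance $O(d/m)$, and whether two-row blocks already force the constant of Theorem 2.
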